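# Estimating the Covariance at No Cost in Spatial Data: When Feasible GLS with Many Small Regions Matches the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** One map, however finely divided, cannot reveal the covariance of its error field. This article determines when a regression slope can nevertheless be estimated from regional averages as if that covariance were known. Under mild conditions on the covariance model, this is possible for every treatment and every refining sequence of partitions if and only if the model is separable in a distance that ignores finitely many directions. On ordinary irregular maps more is true. An explicit feasible GLS estimator reproduces the known-covariance estimate and confidence interval when the error's scale, anisotropy, and smoothness are all unknown functions of location. The treatment need only carry diverging information.

## 1 Introduction

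Moving from states to counties to tracts reveals new local contrasts within the same territory. Engh (2026) shows that generalized least squares (GLS) can turn these contrasts into a confidence interval for a slope, even if the treatment is endogenous in levels. That interval requires a working covariance which, up to scale, gives every linear combination of regional errors an asymptotically correct variance. The researcher must also choose it without using the outcomes. Engh leaves estimation of its shape as a separate problem.

This article solves that problem. Call GLS with the true covariance the *oracle*. We ask when a feasible estimator agrees with the oracle to within a vanishing fraction of its standard error, and reports that standard error correctly. There are two main results.

The first is a necessary and sufficient condition on the covariance model, covering all the measures, partitions, treatments, and controls that Engh allows. The condition is unrelated to the number of parameters. It holds for models with unknown continuous scale and anisotropy functions, and it fails for the one-parameter Matérn model with unknown smoothness.

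The second result removes this obstacle on maps whose regions have polynomially comparable sizes. There, one explicit estimator matches the oracle over a nonparametric class in which even the smoothness varies across space. The treatment may be a rough surface, a border discontinuity, or a singularity at one point. Its information may diverge arbitrarily slowly.

*How can an unidentified covariance be harmless?* As information grows, the standardized oracle error becomes uncorrelated with every fixed spatial average. Getting the covariance wrong in finitely many directions therefore has no first-order effect. What remains appears in infinitely many nearly uncorrelated contrasts, and can be learned from one realization. The difficulty is to learn it before the treatment needs it, since the slope's information may sit in a few contrasts at the finest observed scale.

*Related literature.* Hannan (1963) and Robinson (1987) show that an unknown spectrum or variance function is asymptotically free in time series and independent samples. Those arguments estimate the error structure consistently, which is generally impossible on a fixed domain (Zhang 2004).

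For infill regression, Gilbert, Ogburn, and Datta (2025) and Bolin and Wallin (2024) study consistency of GLS. Datta and Stein (2025) characterize consistent estimability for several Gaussian families and show that arbitrarily small misspecification can make GLS inconsistent. For observed eigenfunction coefficients, Huang (2026) gives minimax rates and determines which fixed working spectra are consistent. At the boundary of estimability, only the correct spectral tail is. To my knowledge, no earlier infill result attains the oracle over a nonparametric, nonstationary covariance class or characterizes when this is possible.

The closest ideas come from prediction. Stein (1988, 1999) and Kirchner and Bolin (2022) show that compact covariance errors are harmless for kriging, and Proposition 1 is the regression counterpart. Putter and Young (2001) treat estimated covariances under a contiguity condition, which is not needed here. The proofs also borrow selection by pairwise comparisons (Birgé 1983; Yatracos 1985), the use of Baire category in consistency problems (Freedman 1965), and estimation of smoothness by comparing scales (Istas and Lang 1997).

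## 2 Regional observations and assumptions

### 2.1 Model and observed contrasts

Let $\mu$ be a known nonatomic Borel probability measure on a compact set $T\subset\mathbb R^d$. Write $L^2=L^2(T,\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The model is

$$Y=\beta X+W'\gamma+\varepsilon,\qquad \varepsilon=m+u.$$

The treatment $X$ and the $q\ge0$ controls $W$ lie in $L^2$, and all probabilities condition on them. The function $m$ is the conditional mean of $\varepsilon$, and $\mathbb E\|u\|^2<\infty$.

The researcher sees a deterministic partition $\mathcal P_n$ into $N_n$ regions of positive measure, together with the regional means of $Y,X,W$. Equivalently, the researcher sees their inner products with the space $V_n$ spanned by the regional indicators. A *design* is a choice of $X$, $W$, and $(\mathcal P_n)$ satisfying the following condition.

**Regularity condition 2.1 (Refinement and rank).** We have $N_n\to\infty$. For each $h>0$, the regions with diameter above $h$ have total measure tending to zero. The regional means of $(X,W)$ eventually have rank $q+1$. △

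The orthogonal projections $\Pi_n$ onto $V_n$ then converge strongly to the identity (Engh 2026, Lemma B.1).

### 2.2 GLS, information, and the oracle

A *covariance* is an injective positive trace-class operator $K$ on $L^2$. Write $K(v,w)=\langle v,Kw\rangle$ and $K(w)=K(w,w)$. The true covariance $\Sigma$, given by $\Sigma(w)=\operatorname{Var}\langle w,u\rangle$, is assumed to be of this kind. The GLS weight, estimate, and information are

$$\omega_n(K)=\operatorname*{arg\,min}\{K(w):w\in V_n,\ \langle w,X\rangle=1,\ \langle w,W\rangle=0\},$$

$$\widehat\beta_n(K)=\langle\omega_n(K),Y\rangle,\qquad Q_n(K)=1/K(\omega_n(K)).$$

The oracle is $\beta_n^*=\widehat\beta_n(\Sigma)$. Its weight is $\omega_n^*=\omega_n(\Sigma)$ and its information is $Q_n=Q_n(\Sigma)$.

**Regularity condition 2.2 (Diverging information).** $Q_n\to\infty$. △

**Assumption 2.3 (Local exogeneity).** For some $c\in\mathbb R^q$ and $C<\infty$, we have $\langle w,m-W'c\rangle^2\le C\,\Sigma(w)$ for all $w\in L^2$. △

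These are Engh's information and mean conditions for inference, evaluated at the true covariance.

**Assumption 2.4 (Fourth moments).** For some $C<\infty$ and every finite list $w_1,\dots,w_M\in L^2$,

$$\operatorname{Var}\sum_l\langle w_l,u\rangle^2\le C\sum_{k,l}\Sigma(w_k,w_l)^2.\qquad\triangle$$

Gaussian errors satisfy this with $C=2$. An estimator $\widehat\beta_n$ with reported variance $\widehat V_n$ *matches the oracle* if

$$\sqrt{Q_n}\,(\widehat\beta_n-\beta_n^*)\xrightarrow{p}0,\qquad Q_n\widehat V_n\xrightarrow{p}1.\tag{1}$$

### 2.3 The essential distance between covariances

Define

$$\Delta(K,K')=\inf_{F\subset L^2\text{ finite}}\ \sup_{0\ne w\perp F}\left|\log\frac{K(w)}{K'(w)}\right|\in[0,\infty].\tag{2}$$

This is the relative variance error that survives any finite number of added controls. It is symmetric and satisfies the triangle inequality. Write $K\asymp K'$ if $C^{-1}K\preceq K'\preceq CK$ for some $C$.

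A *covariance model* $\mathcal F$ is a set of covariances. Call it *essentially separable* if it has a countable $\Delta$-dense subset.

**Assumption 2.5 (No degeneracy in finitely many directions).** If $K,K'\in\mathcal F$ and $\Delta(K,K')<\infty$, then $K\asymp K'$. △

For example, this excludes a model containing both Brownian motion started at zero and Brownian motion with a random starting value.

### 2.4 Conditions for an explicit estimator

**Regularity condition 2.6 (Polynomially comparable regions).** The set $T$ is the closure of a bounded Lipschitz domain of volume one, and $\mu$ is Lebesgue measure. The largest regional diameter $h=h_n$ tends to zero. For some fixed $b<\infty$, every region contains a ball of radius $h^b$. △

Regions need not be nested, convex, connected, or of similar size. The constant $b$ is unknown.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and extend functions on $T$ by zero. Fix a real, even, smooth function $\phi$ supported in the unit ball, with $\int\phi^2=1$. Define

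$$\mathcal Ww(x,\zeta)=(2\pi)^{-d}\int e^{ix\cdot\xi}\langle\xi\rangle^{-d/4}\phi\!\left(\frac{\zeta-\xi}{\langle\xi\rangle^{1/2}}\right)\widehat w(\xi)\,d\xi,$$

$$K_f(v,w)=\iint f(x,\zeta)\operatorname{Re}\{\mathcal Wv\,\overline{\mathcal Ww}\}\,dx\,d\zeta.\tag{3}$$

Plancherel's theorem gives $\iint|\mathcal Ww|^2=\|w\|^2$. Thus $K_f$ has local spectral density $f(x,\cdot)$ at location $x$. This is the classical Friedrichs symmetrization of $f$. It is useful here because it is monotone in $f$.

**Assumption 2.7 (An unknown local power law).** We have $\Sigma\asymp K_f$ and $\Delta(\Sigma,K_f)=0$, where

$$f(x,\zeta)=a(x,\zeta/|\zeta|)\,\langle\zeta\rangle^{-2s(x)}.$$

The function $\log a$ is bounded and uniformly continuous on $\mathbb R^d\times S^{d-1}$, and even in its second argument. The function $s$ is Hölder continuous, with $d/2<\inf s\le\sup s\le\bar s$. Only $\bar s$ is known. △

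Here $a$ describes local scale and anisotropy, while $s-d/2$ is the local Matérn smoothness. Appendix B.6 verifies the assumption for Matérn fields, their smooth rescalings and deformations, and a class of variable-smoothness fields.

## 3 Feasible GLS, results, and discussion

### 3.1 Two local variance calculations and one regression

For the setting of Section 2.4, put

$$r=\exp\{-\sqrt{\log(1/h)}\},\qquad \lambda_2=h^{-1/(\bar s+2)},\qquad\lambda_1=\sqrt{\lambda_2}.$$

Take maximal $r$-separated sets of locations $x_j\in T$ and directions $e\in S^{d-1}$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$. For each $j$, $e$, and $\lambda\in\{\lambda_1,\lambda_2\}$, collect those unit-norm functions

$$\psi_l(y)\propto\chi(\lambda^{1/4}y-l)\cos(\lambda e\cdot y),\qquad l\in\mathbb Z^d,$$

whose supports lie in $T\cap B(x_j,r)$. Regress the observable numbers $\langle\Pi_n\psi_l,Y\rangle$ on $\langle\Pi_n\psi_l,X\rangle$ and $\langle\Pi_n\psi_l,W\rangle$ by ordinary least squares. Let $\widehat v_{je}(\lambda)$ be the residual mean square.

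Given $(x,\zeta)$, let $\bar x$ be a measurably chosen nearest point of $T$ to $x$. Choose $x_j$ nearest to $\bar x$ and $e$ nearest to $\zeta/|\zeta|$. Draw the power law through the two estimates:

$$\log\widehat f(x,\zeta)=(2-\tau)\log\widehat v_{je}(\lambda_1)+(\tau-1)\log\widehat v_{je}(\lambda_2),\qquad \tau=\frac{\log\langle\zeta\rangle}{\log\lambda_1}.\tag{4}$$

Report

$$\boxed{\widehat\beta_n=\widehat\beta_n(K_{\widehat f}),\qquad \widehat V_n=1/Q_n(K_{\widehat f})}\tag{5}$$

Any fallback may be used when a quantity is undefined. Every region enters the final regression, and the sample is not split.

### 3.2 Three propositions

**Proposition 1 (Harmless covariance errors).** *Assume Conditions 2.1–2.4. Let $K\asymp\Sigma$ be fixed, with $\Delta(\sigma^2K,\Sigma)=0$ for some $\sigma^2>0$. Let $\widehat\sigma_n^2$ be the residual mean square from GLS with $K$. Then $\widehat\beta_n(K)$, with variance $\widehat\sigma_n^2/Q_n(K)$, matches the oracle. If $u$ is Gaussian, every pair that matches the oracle satisfies*

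$$(\widehat\beta_n-\beta)/\sqrt{\widehat V_n}\Rightarrow\mathcal N(0,1).$$

*Proof:* Appendix B.1.

**Proposition 2 (When an unknown covariance costs nothing).** *Let $\mathcal F$ be a covariance model.*

*(a) Suppose $\mathcal F$ is essentially separable and satisfies Assumption 2.5. There is one rule for computing a covariance $\widehat K_n$ from the partition and its regional means such that $(\widehat\beta_n(\widehat K_n),1/Q_n(\widehat K_n))$ matches the oracle whenever $\Sigma\in\mathcal F$ and Conditions 2.1–2.4 hold.*

*(b) Suppose $\mathcal F=\{\Sigma_\theta:\theta\in\Theta\}$, where $\Theta$ is a Polish space and $\theta\mapsto\Sigma_\theta(w)$ is continuous for each $w$. If $\mathcal F$ is not essentially separable, there is a design without controls with the following property. For every sequence of estimators, the first limit in (1) fails at some $\Sigma\in\mathcal F$ with $Q_n\to\infty$, Gaussian errors, and $m=0$.*

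*Proof:* Appendices B.3 and B.4.

Every nonempty Borel set of covariances has a parameterization as in (b). For such models, under Assumption 2.5, **the oracle can be matched on all designs if and only if the model is essentially separable.**

**Proposition 3 (Unknown scale, anisotropy, and smoothness functions).** *Under Conditions 2.1–2.4, 2.6, and 2.7, the estimator (5) matches the oracle. With Gaussian errors, the interval $\widehat\beta_n\pm z_{1-\alpha/2}\widehat V_n^{1/2}$ has limiting coverage $1-\alpha$, and its endpoints differ from the oracle's by $o_p(Q_n^{-1/2})$.*

*Proof:* Appendix B.5.

The information condition cannot be weakened. With Gaussian errors and bounded $Q_n$, the laws for different slopes are contiguous after adjusting $\gamma$, so no consistent estimator exists even when $\Sigma$ is known.

Nor does the first limit in (1) demand more than efficiency. With Gaussian errors and $m=0$, a regression-equivariant estimator equals $\beta_n^*$ plus an independent function of the residuals. It therefore has the oracle's limiting distribution exactly when that limit holds.

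## 4 Three covariance models

*Unknown scale and anisotropy functions.* On a Lipschitz domain, take all covariances in Assumption 2.7 whose $s$ is constant and belongs to a given countable set. Those with the same $s$ are comparable. By monotonicity of (3) and Step 1 of Appendix B.5, their distance is at most $\sup_{T\times S^{d-1}}|\log(a/a')|$. Different values of $s$ give $\Delta=\infty$ by Rellich's theorem. Proposition 2(a) therefore applies to this infinite-dimensional model on every design.

*Unknown Matérn smoothness.* Let the smoothness range over an interval. The model has uncountably many members at infinite distance, so Proposition 2(b) applies. Thus Proposition 3 needs some restriction on the map. Appendix B.4 shows that shrinking diameters alone do not suffice.

*One unknown variance break.* On $[0,1]$, take Brownian motion whose variance rate changes from one to two at an unknown point. Mean-zero contrasts supported between two candidate break points have variance ratio two. Distinct members are therefore $\log2$ apart, and Proposition 2(b) applies although all members are uniformly comparable.

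## 5 Conclusion

Efficient inference from locally exogenous variation requires learning the covariance only up to essential distance zero. Essential separability determines whether this can be done in time on every design. On polynomially comparable regions, two local variance calculations suffice for a broad nonstationary class.

The results are pointwise limits, and finite-sample performance is not studied. The rule in Proposition 2(a) is an existence construction, whereas (5) is explicit. Both retain the local exogeneity assumption and treat regional means as observed without measurement error.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $V_n,\ \Pi_n$ | Observable contrasts and regional averaging |
| $V_n^0$ | Elements of $V_n$ orthogonal to $X$ and $W$ |
| $\omega_n^*,\ \beta_n^*,\ Q_n$ | Oracle weight, estimate, and information |
| $\Delta$ | Essential distance (2) |
| $\mathcal H_K$ | Completion of $L^2$ in the norm $\lVert w\rVert_K=K(w)^{1/2}$ |
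| $\lVert w\rVert_{-t}$ | Norm in $H^{-t}(\mathbb R^d)$ of the zero extension of $w$ |

The symbol $\perp$ always refers to $L^2$. Constants may depend on the true model and the design, but not on $n$.

## Appendix B Proofs of the three propositions

### B.1 Oracle weights and fixed working covariances

**Lemma B.1 (Finitely many directions).**

*(a) If $F$ is finite, every $w\perp F$ is an $L^2$ limit of elements $w_n\in V_n\cap F^\perp$.*

*(b) Let $K\asymp K'\asymp K_0$, and let $B,B'$ represent $K,K'$ on $\mathcal H_{K_0}$. The distance from $B-B'$ to the compact operators is at most $(e^{\Delta(K,K')}-1)\|B\|$. Moreover, $\Delta(K,K')=0$ if and only if $B-B'$ is compact. If $w_n\in L^2$ are unit vectors converging weakly to zero in $\mathcal H_{K_0}$, then*

$$\limsup_n|\log\{K(w_n)/K'(w_n)\}|\le\Delta(K,K').$$

*Proof.* (a) Take $F=\{f_k\}$ orthonormal and put $w_n=\Pi_n(w-\sum_k a_kf_k)$. The equations $w_n\perp F$ have a coefficient matrix tending to the identity and a right side tending to zero.

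(b) The closure of $F^\perp$ in $\mathcal H_{K_0}$ has finite codimension. Compressing $B-B'$ to it changes that operator by finite rank, which gives the first bound. The distance from $w_n$ to this closure tends to zero, which gives the last. Finally, a compact operator has arbitrarily small norm on the common kernel of finitely many continuous functionals. These functionals are also continuous on $L^2$, so compactness implies $\Delta=0$. ∎

The next fact is contained in Engh's proof of his Lemma B.2. Here is a direct argument.

**Lemma B.2 (Oracle weights escape every fixed direction).** *Under Conditions 2.1–2.2, $z_n=\sqrt{Q_n}\,\omega_n^*$ converges weakly to zero in $\mathcal H_\Sigma$.*

*Proof.* The $z_n$ are unit vectors, and $\Sigma(z_n,v)=0$ for $v\in V_n^0$. Let $z$ be a weak subsequential limit. By Lemma B.1(a), the $L^2$-continuous functional $\Sigma(z,\cdot)$ vanishes on $\{X,W\}^\perp$. It therefore equals $\langle\cdot,aX+W'g\rangle$ for some $a,g$. Hence $\Sigma(z,\omega_n^*)=a$ for all large $n$. Since $\|\omega_n^*\|_\Sigma\to0$, we get $a=0$. Then $\Sigma(z,z_n)=0$, so $z=0$. ∎

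**Lemma B.3 (Mean squares of contrasts).** *Assume 2.3–2.4. If $v_1,\dots,v_M\perp\{X,W\}$ and the matrix $(\Sigma(v_k,v_l))$ has norm at most $L$, then*

$$\mathbb E\Big[\frac1M\sum_l\langle v_l,Y\rangle^2-\frac1M\sum_l\Sigma(v_l)\Big]^2\le CL^2/M.$$

*Proof.* Applying Assumption 2.3 to linear combinations gives $\sum_l\langle v_l,m\rangle^2\le CL$. The cross term $\sum_l\langle v_l,m\rangle\langle v_l,u\rangle$ therefore has variance at most $CL^2$. Assumption 2.4 bounds the variance of $\sum_l\langle v_l,u\rangle^2$ by $CML^2$. ∎

*Proof of Proposition 1.* Rescale so that $\sigma^2=1$, and let $B$ represent $K$ on $\mathcal H_\Sigma$. The difference $e_n=\omega_n(K)-\omega_n^*$ lies in $V_n^0$. The two first-order conditions give

$$K(e_n)=-(K-\Sigma)(\omega_n^*,e_n)\le\|(B-I)\omega_n^*\|_\Sigma\|e_n\|_\Sigma.$$

Since $B-I$ is compact, Lemma B.2 gives $\|e_n\|_\Sigma=o(Q_n^{-1/2})$. Assumption 2.3 implies

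$$\mathbb E\langle v,Y\rangle^2\le C\,\Sigma(v)\qquad(v\in V_n^0),\tag{6}$$

which proves the first limit in (1). Also $Q_nK(\omega_n^*)\to1$, so $Q_n(K)/Q_n\to1$.

The residual mean square averages $\langle v_l,Y\rangle^2$ over a $K$-orthonormal basis of $V_n^0$. Compactness and $N_n\to\infty$ make the average of $\Sigma(v_l)$ tend to one. Lemma B.3 gives $\widehat\sigma_n^2\xrightarrow{p}1$.

Finally, $\sqrt{Q_n}(\beta_n^*-\beta)=\langle z_n,u\rangle+\langle z_n,m-W'c\rangle$. For Gaussian errors the first term is standard normal. The second tends to zero by Assumption 2.3 and Lemma B.2. ∎

### B.2 Using the same outcomes twice

Inequality (6) applies only to nonrandom contrasts. The next lemma reduces estimated weights to that case.

**Lemma B.4 (Estimated weights).** *Assume 2.1–2.4, and let $K\asymp\Sigma$ with $\Delta(K,\Sigma)=0$. Let $K_{n,z}$ be nonrandom complex-valued symmetric bilinear forms on $V_n$, holomorphic in $z$ on the unit polydisc of $\mathbb C^{p_n}$ and real for real $z$. Suppose that, for all $z$ and all $v,w\in V_n$,*

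$$|K_{n,z}(v,w)-K(v,w)|\le\delta_n\|v\|_K\|w\|_K,\qquad\delta_n\to0.\tag{7}$$

*If $\widehat z$ is a real random vector with $\mathbb P\{\|\widehat z\|_\infty\le1/(2p_n)\}\to1$, then GLS with $K_{n,\widehat z}$ and variance $1/Q_n(K_{n,\widehat z})$ matches the oracle.*

*Proof.* Complexify $(V_n,K)$ and represent $K_{n,z}$ by $I+E_z$. Bounding real and imaginary parts separately gives $\|E_z\|\le2\delta_n$. Let $P$ be the $K$-orthogonal projection onto $V_n^0$, and put $\omega=\omega_n(K)$. The first-order condition shows that, for real $z$, the GLS weight is

$$\omega_z=(I+PE_z)^{-1}\omega.$$

For large $n$ this expression is holomorphic, with $\|\omega_z-\omega\|_K\le4\delta_n\|\omega\|_K$. Expand $\omega_z-\omega=\sum_\alpha c_\alpha z^\alpha$. The coefficients are nonrandom elements of $V_n^0$, and Cauchy's estimate gives $\|c_\alpha\|_K\le4\delta_n\|\omega\|_K$. By (6),

$$\mathbb E\sup_{\|z\|_\infty\le1/(2p_n)}|\langle\omega_z-\omega,Y\rangle|\le C\delta_n\|\omega\|_K\Big(1-\frac1{2p_n}\Big)^{-p_n}=o(Q_n^{-1/2}).$$

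Inequality (7) also gives $Q_n(K_{n,z})/Q_n(K)\to1$ uniformly over real $z$. The proof of Proposition 1 finishes the argument. ∎

### B.3 Essential separability is sufficient

*Proof of Proposition 2(a).* Fix a $\Delta$-dense sequence $K_1,K_2,\dots$ in $\mathcal F$, and write $\Delta_{ij}=\Delta(K_i,K_j)$.

*Step 1: Continuous representatives.* In each comparability class of $\mathcal F$, fix a reference covariance $K_0$. A member $K$ is represented by a positive invertible operator $B$ on $\mathcal H_{K_0}$. Let $[B]$ be its image in the quotient algebra modulo compact operators.

Every bounded linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse (Bartle and Graves 1952). Let $\ell$ be such an inverse for the quotient map on self-adjoint operators. Define $K^\sharp$ to be the covariance represented by

$$B^\sharp=\exp\{\ell(\log[B])\}.$$

Then $K^\sharp\asymp K$. Since $[B^\sharp]=[B]$, we have $\Delta(K^\sharp,K)=0$. Lemma B.1(b) and continuity of $\log$, $\ell$, and $\exp$ give

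$$\sup_{w\ne0}|K^\sharp(w)/\Sigma^\sharp(w)-1|\to0\quad\text{as }\Delta(K,\Sigma)\to0,\ K\in\mathcal F.\tag{8}$$

*Step 2: The rule.* Choose increasing finite sets $F_J\subset L^2$ with two properties:

- For each $i$, their union contains $K_ig$ for all $g$ in a countable dense subset of $L^2$.
- For $i,j\le J$ and $0\ne w\perp F_J$, we have $|\log\{K_i(w)/K_j(w)\}|\le\Delta_{ij}+1$.

Put $M=J^{14}$. For each unordered pair $\{i,j\}$ with $i,j\le J$, seek nonzero $w_1,\dots,w_M\in V_n^0\cap F_J^\perp$ satisfying two conditions. Their pairwise correlations under every $K_k$, $k\le J$, must be less than $1/M$ in absolute value. With one choice of sign for all $l$, they must also satisfy

$$\pm\log\{K_i(w_l)/K_j(w_l)\}>\min(\Delta_{ij},1)-1/J.\tag{9}$$

For fixed $J$, these contrasts exist for all large $n$. To see this, use (2) to choose $2M$ vectors successively in $L^2$. Make each orthogonal to $F_J$, $X$, $W$, and the images of its predecessors under $K_1,\dots,K_J$, and make it satisfy (9) with some sign. Keep $M$ with the same sign and approximate them by Lemma B.1(a).

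Let $J=J_n$ be the largest integer at most $N_n$ for which all these contrasts exist. It depends only on the partition and the regional regressors, and $J_n\to\infty$. Using the contrasts for $\{i,j\}$, define

$$S_{ij}=\frac1M\sum_l\frac{\langle w_l,Y\rangle^2}{K_i(w_l)},\qquad D_i=\max_{j\le J}|\log S_{ij}|.$$

The estimated covariance is the convex combination

$$\widehat K_n=\sum_{i\le J}\pi_iK_i^\sharp,\qquad \pi_i\propto\big(\min_kD_k+1/J-D_i\big)_+.\tag{10}$$

*Step 3: The selected covariances approach the truth.* Fix $i_0$ with $\Delta(K_{i_0},\Sigma)<1$, and take $J\ge i_0$. If $i\le J$ and $\Delta(K_i,\Sigma)\le1$, then $K_i/K_{i_0}\in[e^{-3},e^3]$ on $F_J^\perp$. Also $\Sigma\asymp K_{i_0}$.

Near-orthogonality under $K_{i_0}$ now shows that the contrasts $w_l/\sqrt{K_i(w_l)}$ have a $\Sigma$-covariance matrix with bounded norm and diagonal bounded away from zero. The bounds are uniform over these $i$ and all $j\le J$. Let $S_{ij}^\circ$ be its average diagonal entry, and put $D_i^\circ=\max_j|\log S_{ij}^\circ|$. Lemma B.3 and a union bound give

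$$\max_{i\le J:\,\Delta(K_i,\Sigma)\le1}|D_i-D_i^\circ|=O_p(J/\sqrt M)=O_p(J^{-6}).\tag{11}$$

Fix any $j$ with $\Delta(K_j,\Sigma)<1/4$. Unit vectors of $\mathcal H_{K_j}$ in $F_J^\perp$ converge weakly to zero as $J\to\infty$. Lemma B.1(b) and (11) yield $D_j\le\Delta(K_j,\Sigma)+o_p(1)$.

By (9), every realization satisfies $D_i+D_j\ge\min(\Delta_{ij},1)-1/J$. If $\pi_i>0$, then $D_i\le D_j+1/J$. Therefore

$$\max_{i:\pi_i>0}\Delta(K_i,\Sigma)\le3\Delta(K_j,\Sigma)+o_p(1).$$

By density, the left side tends to zero in probability. Hence there is a nonrandom $\eta_n\to0$ such that, with probability tending to one, $\pi$ is supported on $I_n=\{i\le J:\Delta(K_i,\Sigma)\le\eta_n\}$.

*Step 4: The weights are stable.* Define a nonrandom probability vector $\pi^\circ$ by applying (10) to $(D_i^\circ)_{i\in I_n}$. The unnormalized weights sum to at least $1/J$. On the preceding event,

$$\|\pi-\pi^\circ\|_\infty\le4J^2\max_{i\in I_n}|D_i-D_i^\circ|=O_p(J^{-4}).$$

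Set $K_{n,z}=\sum_{i\in I_n}(\pi_i^\circ+z_i/J^2)K_i^\sharp$. By (8), it satisfies (7) with $K=\Sigma^\sharp$. Here $p_n\le J$ and $\|\widehat z\|_\infty=J^2\|\pi-\pi^\circ\|_\infty=O_p(J^{-2})$. Lemma B.4 applies. ∎

### B.4 Essential separability is necessary

*Proof of Proposition 2(b).* Take Gaussian errors, $m=0$, and $\beta=0$.

*Step 1: Nearby parameters with different covariances.* For some $\delta>0$, the space $\Theta$ is not a countable union of sets of $\Delta$-diameter at most $2\delta$. Remove all open sets that are such unions. By second countability, the removed set is itself such a union.

The remainder $\Theta'$ is closed and nonempty. Each nonempty relatively open subset of it has diameter above $2\delta$, since otherwise it would have been removed. Thus every neighborhood of $\theta\in\Theta'$ contains some $\theta'\in\Theta'$ with $\Delta(\Sigma_\theta,\Sigma_{\theta'})>\delta$.

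List a countable base of nonempty open sets of $\Theta'$ as $U_1,U_2,\dots$, with each set repeated infinitely often. We construct $X^{(n)}$ and $\mathcal P_n$ inductively, starting from $X^{(0)}=0$. At stage $n$, put $Z=V_1+\dots+V_{n-1}$, choose $\theta_n\in U_n$, and write $\Sigma=\Sigma_{\theta_n}$.

*Step 2: Large information.* Since $\Sigma$ is compact, there is $g\perp Z$ with $g\perp X^{(n-1)}$, $\|g\|=2^{-n}$, and $\|g\|^4/\Sigma(g)>n$. Put $X'=X^{(n-1)}+g$. Take a partition $\mathcal P$ with $N\ge n$ regions of diameter below $1/n$. Make it so fine that the information $I$ for $X'$ under $\Sigma$ exceeds $n$. Let $V$ be the span of its indicators.

*Step 3: One decisive contrast.* Choose a closed subspace $E\subset L^2$ of finite codimension, orthogonal to $Z$, $V$, $\Sigma V$, and $X'$, on which $\Sigma(w)\le4^{-n}\|w\|^2/I$. Fix a subspace $E_0\subset E$ of dimension $N+1$.

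Given $\eta\in(0,\delta)$, Step 1 and continuity supply $\theta_n'\in U_n$ such that $\Sigma'=\Sigma_{\theta_n'}$ satisfies

$$\Delta(\Sigma,\Sigma')>\delta,\qquad|\log(\Sigma'/\Sigma)|<\eta\ \text{ on }(V+E_0)\setminus\{0\}.$$

The space $E'=E\cap(\Sigma'V)^\perp$ meets $E_0$ nontrivially. It therefore contains vectors with absolute log variance ratio both below and above $\delta$. Bounded functions are dense in $E'$, as in any closed subspace of finite codimension. The intermediate value theorem gives a bounded $w\in E'$ with

$$\Sigma(w)=1,\qquad\Sigma'(w)=\rho\in\{e^{-\delta},e^\delta\}.$$

Set $X^{(n)}=X'+\sqrt I\,w/\|w\|^2$. This increment has norm at most $2^{-n}$, leaves the means on $\mathcal P$ unchanged, and gives $\langle w,X^{(n)}\rangle=\sqrt I$.

Suppose the contrasts in $V+\operatorname{span}(w)$ are observed. Denote the two data densities by $p,p'$, the two oracles by $\beta^*,\beta^{*\prime}$, and their informations by $Q,Q'$. Define

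$$\Gamma=\int\min(p,p')\min\{1,\sqrt{\min(Q,Q')}\,|\beta^*-\beta^{*\prime}|\}.$$

This is a continuous function of the two covariance matrices and the regressor vector, and it does not depend on the basis.

Consider first the case in which $\Sigma'$ and $\Sigma$ agree on $V$. Let $\xi_1$ be $\sqrt I$ times the GLS estimate from $V$, and let $\xi_2=\langle w,Y\rangle$. Under both laws these are independent. Their variances are $(1,1)$ and $(1,\rho)$, respectively. Moreover,

$$Q=2I,\qquad Q'=(1+1/\rho)I,\qquad \sqrt I(\beta^*-\beta^{*\prime})=\frac{1-\rho}{2(1+\rho)}(\xi_1-\xi_2).$$

Thus $\Gamma\ge3c_0$, where $c_0>0$ depends only on $\delta$. In general the covariance matrices are block diagonal and depend on $w$ only through $\rho$. Choosing $\eta$ small therefore ensures $\Gamma>2c_0$.

*Step 4: Realizing that contrast by one region.* Put $g_0=1+w/\|w\|_\infty$. This function lies in $[0,2]$ and has mean one. Since $\mu$ is nonatomic, for $0<t<1/2$ there are sets $A_k$ with $\mathbf1_{A_k}\to tg_0$ weakly in $L^2$.

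The partition $\{A_k\}\cup\{R\setminus A_k:R\in\mathcal P\}$ has contrast basis

$$\mathbf1_{R\setminus A_k}\quad(R\in\mathcal P),\qquad\|w\|_\infty(\mathbf1_{A_k}/t-1).$$

These converge weakly to $(1-tg_0)\mathbf1_R$ and $w$. Their inner products with $X^{(n)}$ converge. So do their covariance matrices, because $\Sigma$ and $\Sigma'$ are compact. Taking $t$ small and then $k$ large gives a partition $\mathcal P_n$ with

$$\mu(A_k)<1/n,\qquad Q_n(\Sigma_{\theta_n})>n,\qquad\Gamma>c_0.$$

The limit $X=\lim X^{(n)}$ exists in $L^2$. All later increments are orthogonal to $V_n$, so these properties hold with treatment $X$. Regularity condition 2.1 holds as well.

*Step 5: Every estimator fails somewhere.* The set $G=\{\theta\in\Theta':\sup_nQ_n(\Sigma_\theta)=\infty\}$ is a countable intersection of dense open sets. Projecting $\omega_k(\Sigma_\theta)$ onto $V_n$ shows that $\liminf_nQ_n(\Sigma_\theta)\ge Q_k(\Sigma_\theta)$. Hence the information diverges at every $\theta\in G$.

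For any estimators $\widehat\beta_n$, the functions

$$L_n(\theta)=\mathbb E_\theta\min\{1,\sqrt{Q_n(\Sigma_\theta)}\,|\widehat\beta_n-\widehat\beta_n(\Sigma_\theta)|\}$$

are continuous, since the data laws are continuous in total variation. The triangle inequality gives $L_n(\theta_n)+L_n(\theta_n')>c_0$.

If the first limit in (1) held throughout $G$, the closed sets $\{\theta:\sup_{n\ge k}L_n(\theta)\le c_0/2\}$ would cover $G$. By Baire's theorem, one would have interior in $\Theta'$. It would then contain $U_n$ for some $n\ge k$, a contradiction. ∎

*Matérn smoothness with shrinking regions.* Step 4 uses one scattered region of small measure. For Matérn smoothness $\nu\in(0,1)$ on the unit cube, Steps 3–4 can be replaced as follows.

Take $\mathcal P$ to be a grid, and let $x_0$ be a Lebesgue point of $X'$ away from all boundaries drawn so far. Cut out two adjacent cubes of side $t$ meeting at $x_0$. As $t\to0$, the mean of $u$ over their union tends to $u(x_0)$ in mean square. The difference of their means has variance $(c_\nu+o(1))t^{2\nu}$, locally uniformly in $\nu$, with $c_\nu$ positive and continuous. Once standardized, it becomes uncorrelated with the other observations, because the covariance is Hölder of an order above $\nu$.

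With $\nu'=\nu+\delta/\{2\log(1/t)\}$, its variance ratio tends to $e^{-\delta}$. Let $I$ now include the information from $u(x_0)$. Add to $X'$ the vanishing multiple of the difference of the cube indicators that makes its standardized contrast equal $\sqrt I$. The experiment converges to the one computed in Step 3, and Step 5 applies unchanged.

### B.5 The explicit estimator

*Proof of Proposition 3.* The multiplier defining $\mathcal Ww(\cdot,\zeta)$ is supported where $\langle\xi\rangle\asymp\langle\zeta\rangle$ and $|\xi-\zeta|\le C\langle\zeta\rangle^{1/2}$. Its derivatives of order $k$ are $O(\langle\zeta\rangle^{-d/4-k/2})$. Consequently $K_f(w)\ge c\|w\|_{-\bar s}^2$. Integration by parts shows that its convolution kernel satisfies

$$|\partial^\alpha k_\zeta(y)|\le C_{\alpha,p}\langle\zeta\rangle^{d/4+|\alpha|}(1+\langle\zeta\rangle^{1/2}|y|)^{-p}\tag{12}$$

for all $\alpha$ and $p$.

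*Step 1: Values outside the domain do not matter.* Put $f^T(x,\zeta)=f(\bar x,\zeta)$ and $K=K_{f^T}$. On

$$\Omega_L=\{|\zeta|>L,\ \operatorname{dist}(x,T)\le\langle\zeta\rangle^{-1/4}\},$$

the ratio $f/f^T$ tends uniformly to one as $L\to\infty$.

For $w$ supported in $T$, the integral of $|\mathcal Ww|^2$ outside $\Omega_L$ is at most $C_L\|w\|_{-\bar s-1}^2$. For $|\zeta|\le L$ this follows from Plancherel's theorem. On the remaining set, pair $w$ with $k_\zeta(x-\cdot)$ after smoothly cutting that kernel off within distance $\operatorname{dist}(x,T)/2$ of $x$. By (12), its $H^{\bar s+1}$ norm decays faster than every power of $\langle\zeta\rangle$ and $\langle x\rangle$.

Thus, with $\epsilon_L\to0$,

$$|K_f(w)-K(w)|\le\epsilon_L\min\{K_f(w),K(w)\}+C_L\|w\|_{-\bar s-1}^2.$$

Both forms dominate $c\|w\|^2_{-\bar s}$. They are therefore comparable, and Rellich's theorem puts them at essential distance zero. Hence $K\asymp\Sigma$ and $\Delta(K,\Sigma)=0$.

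*Step 2: The local mean squares.* Note that $r=h^{o(1)}$ and $r^\eta\log(1/h)\to0$ for every $\eta>0$. There are $p_n=h^{-o(1)}$ triples $(j,e,\lambda)$. For each, the $\psi_l$ are orthonormal. The interior cone property gives at least $c(r\lambda^{1/4})^d$ of them, which exceeds a fixed positive power of $1/h$.

Let $\psi$ be any unit vector in their span. Outside

$$\{|x-x_j|\le2r,\ \min_\pm|\zeta\pm\lambda e|\le r\lambda\},$$

the integral of $|\mathcal W\psi|^2$ is $O(\lambda^{-p})$ for every $p$. The frequency restriction follows from rapid decay of $\widehat\chi$, and the spatial restriction then follows from (12). On the displayed set, $f=(1+o(1))a(x_j,e)\lambda^{-2s(x_j)}$. Since $f$ is bounded,

$$K_f(\psi)=(1+o(1))\,a(x_j,e)\lambda^{-2s(x_j)}\tag{13}$$

uniformly over triples and unit vectors.

The mass of $f|\mathcal W\psi|^2/K_f(\psi)$ escapes to $|\zeta|=\infty$. Any sequence of these vectors, normalized in $\mathcal H_{K_f}$, therefore converges weakly to zero. By Lemma B.1(b), (13) also holds for $\Sigma(\psi)$.

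The mean value theorem and disjointness of the supports give

$$\|\psi-\Pi_n\psi\|\le Ch\lambda\le C\lambda^{-\bar s-1}.$$

Since $\Sigma$ is bounded on $L^2$, (13) holds for $\Sigma(\Pi_n\psi)$ too.

Now $\widehat v_{je}(\lambda)$ averages $\langle\Pi_n\psi,Y\rangle^2$ over an orthonormal basis of those $\psi$ in the span with $\Pi_n\psi\in V_n^0$. This loses at most $q+1$ dimensions. Let $v^\circ_{je}(\lambda)$ be the corresponding nonrandom average of $\Sigma(\Pi_n\psi)$, which satisfies (13). Lemma B.3 and a union bound give, for some $c>0$,

$$\max_{j,e,\lambda}|\log\widehat v_{je}(\lambda)-\log v^\circ_{je}(\lambda)|=O_p(h^c).\tag{14}$$

*Step 3: Extrapolation to all observed contrasts.* Define $f_z$ by (4), replacing each $\log\widehat v$ by $\log v^\circ+rz$, with a separate complex coordinate of $z$ for each triple. Then $\widehat f=f_{\widehat z}$, and (14) gives $p_n\|\widehat z\|_\infty\xrightarrow{p}0$.

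Formula (4) is exact for a power law. Equation (13), continuity of $a$, and Hölder continuity of $s$ therefore give a nonrandom $\eta_n\to0$ with

$$|\log f_z-\log f^T|\le\eta_n(1+\tau)$$

for all $(x,\zeta)$ and all $z$ in the unit polydisc.

Fix $\tau_0$. On $\{\tau\le\tau_0\}$ we have $|f_z-f^T|=o(1)f^T$. On its complement, $\inf s>d/2$ gives $|f_z-f^T|\le C\langle\zeta\rangle^{-d}\le C\lambda_1^{-d\tau_0}$ for large $n$. The forms $K_{f_z}$ are thus holomorphic in $z$, and Cauchy–Schwarz gives

$$|K_{f_z}(v,w)-K(v,w)|\le o(1)\|v\|_K\|w\|_K+C\lambda_1^{-d\tau_0}\|v\|\|w\|.\tag{15}$$

It remains to compare the two norms on $V_n$. Let $w=\sum_Rw_R\mathbf1_R$. Place a nonnegative smooth bump $\varphi_R$ of height one and radius $h^b$ in each region, and set $g=\sum_Rw_R\varphi_R$. Then

$$\langle w,g\rangle=ch^{bd}\sum_Rw_R^2,\qquad\|g\|_{H^{\bar s}}\le Ch^{b(d/2-\bar s)}\Big(\sum_Rw_R^2\Big)^{1/2}.$$

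The second bound follows from disjoint supports at integer orders and interpolation. Hence

$$\|w\|_K\ge c\|w\|_{-\bar s}\ge ch^{b(d/2+\bar s)}\|w\|.$$

For a sufficiently large fixed $\tau_0$, inequality (15) implies (7). Lemma B.4 proves (1), and Proposition 1 gives the coverage statement. ∎

### B.6 Covariances with a local power law

Suppose $a$ and $s$ satisfy the bounds in Assumption 2.7 and are smooth with bounded derivatives. Suppose also that $\sup s-\inf s<1/2$. After smoothing $f$ near $\zeta=0$, let $f(x,D)$ be the pseudodifferential operator with symbol $f$. Assume that, for some $t,t'>\sup s$,

$$|\Sigma(w)-\operatorname{Re}\langle f(x,D)w,w\rangle|\le C\|w\|_{-t}^2,\qquad\Sigma(w)\ge c\|w\|_{-t'}^2.\tag{16}$$

Then Assumption 2.7 holds.

To prove this, use Friedrichs' theorem (Kumano-go 1981, Chapter 3, §4): if $f\in S^k_{1-\eta,\eta}$ with $0\le\eta<1/2$, its symmetrization differs from $f(x,D)$ by an operator of order $k-1+2\eta$. Here $k=-2\inf s$, and $\eta>0$ is arbitrary. Hence $|\Sigma(w)-K_f(w)|\le C\|w\|_{-t_0}^2$ for some $t_0>\sup s$.

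Since $K_f(w)\ge c\|w\|_{-\sup s}^2$, we obtain $\Sigma\preceq CK_f$, and Rellich's theorem gives $\Delta(\Sigma,K_f)=0$. The reverse comparison follows from (16) and

$$\|w\|_{-t_0}^2\le\epsilon\|w\|_{-\sup s}^2+C_\epsilon\|w\|_{-t'}^2.$$

In particular, let $u(x)=\sigma(x)Z(\Phi(x))$, where $Z$ is Matérn with smoothness $\nu$, $\sigma$ is smooth and positive, and $\Phi$ is a smooth diffeomorphism of $\mathbb R^d$. Its covariance is a classical elliptic pseudodifferential operator of order $-2s$, with $s=\nu+d/2$, and $\Sigma(w)\asymp\|w\|_{-s}^2$. Thus (16) holds. It also holds for finite sums of independent fields of this form, because the smoother terms enter the remainder. The restriction $\sup s-\inf s<1/2$ is used only in this verification, and is not needed for Proposition 3.
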